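# A SHORT CONVERGENCE PROOF FOR THE SIMULTANEOUS EXTRAGRADIENT METHOD FOR SPLIT EQUALITY PROBLEMS WITH MULTI-VALUED DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Kazmi, Furkan and Ali for a monotone Lipschitz split equality variational inequality coupled with two countable families of multi-valued demicontractive mappings in real Hilbert spaces. As in their paper, a solution is assumed to exist, and the mappings are demiclosed at zero and single-valued at their common fixed points. Convergence is weak, and it is strong if one mapping of each family is hemicompact. The printed theorem is false unless two slips in its step size conditions are corrected: the extragradient step must be controlled by the larger Lipschitz constant, and the adaptive step must be computed at the current iterate. We make these corrections and add no other hypothesis. The proof is short because it never shows that consecutive iterates approach each other; by an example, they need not.

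**Keywords:** split equality variational inequality; multi-valued demicontractive mapping; extragradient method; Fejér monotonicity.

**2010 AMS Subject Classification:** 47H05, 47H09, 47J25, 49J40, 90C25.

## 1. Introduction

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_3$, $B:H_2\to H_3$ are bounded linear operators.

The split feasibility problem of Censor and Elfving [3] asks for a point of one convex set whose image under a linear map lies in another. Moudafi and Al-Shemas [10] studied a symmetric version for fixed point sets, with the coupling $Ax=By$, and Zhao [15] treated it with step sizes that require no operator norms. Chidume et al. [5] passed to countable families $\{T_i\}$ on $H_1$ and $\{S_i\}$ on $H_2$ of multi-valued demicontractive mappings:

$$\text{find } x^*\in\bigcap_{i\ge1}\operatorname{Fix}(T_i),\quad y^*\in\bigcap_{i\ge1}\operatorname{Fix}(S_i)\quad\text{with } Ax^*=By^*. \tag{1}$$

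Given $f:C\to H_1$ and $g:Q\to H_2$, the split equality variational inequality problem, which extends a problem of Censor, Gibali and Reich [4], asks for $(x^*,y^*)\in C\times Q$ with $Ax^*=By^*$ and

$$\langle fx^*,x-x^*\rangle\ge0\quad(x\in C),\qquad \langle gy^*,y-y^*\rangle\ge0\quad(y\in Q). \tag{2}$$

We write $\Gamma$ for the set of common solutions of (1) and (2).

In 2019, Kazmi, Furkan and Ali [6] combined an adaptive step of Zhao's type, the extragradient step of Korpelevich [7] and an averaging step to approximate a point of $\Gamma$. Their main result is [6, Theorem 4.1]. Its statement needs two corrections, both of which its proof tacitly uses (Remark 3.1). A large part of that proof, formulas (46)–(62), compares the iterate $x_n$ with the points computed from it.

We know of no other proof of this theorem. The shortest general approach to such results that we know is the calculus of strongly quasi-nonexpansive operators; see Cegielski [1, Example 2.14] and Cegielski, Reich and Zalas [2, Theorem 2.12]. There one verifies a uniform descent inequality and a demiclosedness property for each factor of the iteration, and then applies a theorem on products and a convergence theorem. That approach also yields $x_{n+1}-x_n\to0$. This can fail under the present step size rule (Example 5.3), so neither argument covers the theorem as it stands.

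In this paper we omit that comparison altogether. We compare the auxiliary points of step $n$ with $x_{n+1}$ instead of $x_n$, and we take the information about $Ax=By$ from step $n+1$. The adaptive step then needs only the nonexpansiveness of the projection, and no upper bound on its size. What remains is three estimates and one passage to the limit. No product theorem, maximal monotonicity, or identity for infinite convex combinations is needed.

The individual tools are known, and we reprove them where they are used. The product space formulation is standard; see Xu and Cegielski [14]. The inner product form of demicontractivity goes back to Măruşter [8], and we average it as in [1, Theorem 3.3]. The extragradient estimate with a free test point is in the form used by Nemirovski [12]. The limit arguments are those of Minty [9] and Opial [13]. An earlier combination of extragradient and fixed point steps is due to Nadezhkina and Takahashi [11].

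## 2. Preliminaries

Let $H$ be a real Hilbert space, with strong and weak convergence denoted by $\to$ and $\rightharpoonup$. Let $CB(H)$ be the family of its nonempty closed bounded subsets, $D$ the Hausdorff distance, and $d(x,E)=\inf_{w\in E}\|x-w\|$. A mapping $f$ is *monotone* if $\langle fx-fy,x-y\rangle\ge0$ on its domain.

**Definition 2.1.** Let $T:H\to CB(H)$ and $\operatorname{Fix}(T)=\{x:x\in Tx\}$. The mapping $T$ is:

(i) *$k$-demicontractive*, where $k\in(0,1)$, if $\operatorname{Fix}(T)\neq\emptyset$ and
$$D(Tx,Ts)^2\le\|x-s\|^2+k\,d(x,Tx)^2\qquad(x\in H,\ s\in\operatorname{Fix}(T));$$

(ii) *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$ imply $x\in Tx$;

(iii) *hemicompact* if every bounded sequence with $d(x_n,Tx_n)\to0$ has a strongly convergent subsequence.

The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies $\langle x-P_Kx,z-P_Kx\rangle\le0$ for $z\in K$.

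**Lemma 2.1.** *If $x^+=P_K(x-h)$ and $z\in K$, then*
$$2\langle h,x^+-z\rangle\le\|x-z\|^2-\|x-x^+\|^2-\|x^+-z\|^2.$$

*Proof.* The right side equals $2\langle x-x^+,x^+-z\rangle$, and $\langle x-h-x^+,x^+-z\rangle\ge0$. ∎

**Lemma 2.2.** *If $T$ is $k$-demicontractive, $Ts=\{s\}$ and $w\in Tx$, then*
$$(1-k)\|x-w\|^2\le2\langle x-w,x-s\rangle.$$

*Proof.* We have $\|w-s\|^2\le D(Tx,Ts)^2\le\|x-s\|^2+k\|x-w\|^2$. Expand the left side using $w-s=(x-s)-(x-w)$. ∎

## 3. Simultaneous Extragradient Iterative Algorithm

**Algorithm 3.1** ([6], with the correction described below). Fix $\varepsilon>0$ and weights $\alpha_i\in(0,1)$ with $\sum_{i\ge0}\alpha_i=1$. Starting from any $(x_1,y_1)\in H_1\times H_2$, compute

$$
\begin{aligned}
p_n&=P_C\big(x_n-\gamma_nA^*(Ax_n-By_n)\big), & q_n&=P_Q\big(y_n+\gamma_nB^*(Ax_n-By_n)\big),\\
u_n&=P_C(p_n-\lambda_nfp_n), & v_n&=P_Q(q_n-\lambda_ngq_n),\\
c_n&=P_C(p_n-\lambda_nfu_n), & e_n&=P_Q(q_n-\lambda_ngv_n),\\
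x_{n+1}&=\alpha_0c_n+\sum_{i\ge1}\alpha_iw_{i,n}, & y_{n+1}&=\alpha_0e_n+\sum_{i\ge1}\alpha_iw'_{i,n},
\end{aligned}
$$

with arbitrary selections $w_{i,n}\in T_ic_n$ and $w'_{i,n}\in S_ie_n$. If $Ax_n=By_n$, the value of $\gamma_n$ is immaterial. Otherwise

$$\varepsilon<\gamma_n<\mu_n-\varepsilon,\qquad \mu_n=\frac{2\|Ax_n-By_n\|^2}{\|A^*(Ax_n-By_n)\|^2+\|B^*(Ax_n-By_n)\|^2}. \tag{3}$$

**Remark 3.1.** The statement in [6] has two slips.

(a) It requires $\lambda_n\le b<1/\min\{\alpha,\beta\}$, where $\alpha,\beta$ are the Lipschitz constants of $f,g$. Its estimates (30) and (31) need both $\lambda_n\alpha<1$ and $\lambda_n\beta<1$, so the minimum should be a maximum.

(b) It defines $\mu_n$ using $(u_n,v_n)$, which itself depends on $\gamma_n$. Its passage from (23) to (24) uses $(x_n,y_n)$, as in (3).

Either slip alone makes the theorem false (Examples 5.1 and 5.2). Also, the symbol $D(x,Tx)$ in [6, Definition 1.2] is read as $d(x,Tx)$, as it is in the proof given there; see Example 5.1(b).

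To write the algorithm as a single iteration, put $H=H_1\times H_2$, $K=C\times Q$, and
$$F(x,y)=(fx,gy),\qquad G(x,y)=Ax-By.$$
Then $P_K=P_C\times P_Q$ and $G^*h=(A^*h,-B^*h)$. With $\mathbf x_n=(x_n,y_n)$, $\mathbf p_n=(p_n,q_n)$, $\mathbf u_n=(u_n,v_n)$, $\mathbf c_n=(c_n,e_n)$ and $\mathbf w_{i,n}=(w_{i,n},w'_{i,n})$, the algorithm reads

$$
\begin{aligned}
\mathbf p_n&=P_K(\mathbf x_n-\gamma_nG^*G\mathbf x_n), & \mathbf u_n&=P_K(\mathbf p_n-\lambda_nF\mathbf p_n),\\
\mathbf c_n&=P_K(\mathbf p_n-\lambda_nF\mathbf u_n), & \mathbf x_{n+1}&=\mathbf c_n-\sum_{i\ge1}\alpha_i(\mathbf c_n-\mathbf w_{i,n}).
\end{aligned}
$$

Here $\mu_n=2\|G\mathbf x_n\|^2/\|G^*G\mathbf x_n\|^2$. This is well defined when $G\mathbf x_n\ne0$, because

$$\|G\mathbf x\|^2=\langle G^*G\mathbf x,\mathbf x\rangle. \tag{4}$$

For $\mathbf s=(x^*,y^*)\in K$, the two inequalities (2) together are equivalent to $\langle F\mathbf s,\mathbf z-\mathbf s\rangle\ge0$ for all $\mathbf z\in K$. To see this, add them in one direction and vary one coordinate at a time in the other.

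## 4. Main results

**Theorem 4.1.** *Let $f:C\to H_1$ and $g:Q\to H_2$ be monotone and Lipschitz continuous, with constants $\alpha$ and $\beta$. Let $T_i:H_1\to CB(H_1)$ and $S_i:H_2\to CB(H_2)$, $i\ge1$, be demiclosed at zero and demicontractive with constants at most $k<1$. Suppose that $T_ix=\{x\}$ and $S_iy=\{y\}$ for all $i$ whenever $x\in\bigcap_j\operatorname{Fix}(T_j)$ and $y\in\bigcap_j\operatorname{Fix}(S_j)$. Assume that $\Gamma\ne\emptyset$, that $\alpha_0\in(k,1)$, and that*
$$0<a\le\lambda_n\le b<1/\max\{\alpha,\beta\}.$$
*Then the sequence $\{(x_n,y_n)\}$ of Algorithm 3.1 converges weakly to a point of $\Gamma$. If at least one $T_i$ and at least one $S_j$ are hemicompact, it converges strongly.*

**Proof.** The mapping $F$ is monotone and $L$-Lipschitz on $K$, where $L=\max\{\alpha,\beta\}$. Let $\mathbf s\in\Gamma$.

*Step 1: three estimates.* Since $P_K$ is nonexpansive, $\mathbf s\in K$ and $G\mathbf s=0$, condition (3) gives

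$$
\begin{aligned}
\|\mathbf p_n-\mathbf s\|^2&\le\|\mathbf x_n-\mathbf s\|^2-2\gamma_n\|G\mathbf x_n\|^2+\gamma_n^2\|G^*G\mathbf x_n\|^2\\
&\le\|\mathbf x_n-\mathbf s\|^2-\varepsilon^2\|G^*G\mathbf x_n\|^2.
\end{aligned}\tag{5}
$$

Next let $\mathbf z\in K$ and put $\delta_n=\|\mathbf p_n-\mathbf u_n\|^2+\|\mathbf u_n-\mathbf c_n\|^2$. Apply Lemma 2.1 to $\mathbf c_n$ with test point $\mathbf z$, and to $\mathbf u_n$ with test point $\mathbf c_n$. On adding, the terms $\|\mathbf p_n-\mathbf c_n\|^2$ cancel, and we get

$$2\lambda_n\langle F\mathbf u_n,\mathbf u_n-\mathbf z\rangle-2\lambda_n\langle F\mathbf u_n-F\mathbf p_n,\mathbf u_n-\mathbf c_n\rangle\le\|\mathbf p_n-\mathbf z\|^2-\|\mathbf c_n-\mathbf z\|^2-\delta_n.$$

The first inner product is at least $\langle F\mathbf z,\mathbf u_n-\mathbf z\rangle$ by monotonicity, and the second is at most $L\delta_n/2$. Hence

$$2\lambda_n\langle F\mathbf z,\mathbf u_n-\mathbf z\rangle+(1-bL)\delta_n\le\|\mathbf p_n-\mathbf z\|^2-\|\mathbf c_n-\mathbf z\|^2. \tag{6}$$

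Finally, Lemma 2.2 in each coordinate gives
$$(1-k)\|\mathbf c_n-\mathbf w_{i,n}\|^2\le2\langle\mathbf c_n-\mathbf w_{i,n},\mathbf c_n-\mathbf s\rangle.$$
In particular $\|\mathbf c_n-\mathbf w_{i,n}\|$ is bounded in $i$, so the series defining $\mathbf x_{n+1}$ converges, as does $r_n:=\sum_{i\ge1}\alpha_i\|\mathbf c_n-\mathbf w_{i,n}\|^2$. Summation with the weights $\alpha_i$ and the Cauchy–Schwarz inequality give, respectively,
$$(1-k)r_n\le2\langle\mathbf c_n-\mathbf x_{n+1},\mathbf c_n-\mathbf s\rangle,\qquad \|\mathbf c_n-\mathbf x_{n+1}\|^2\le(1-\alpha_0)r_n.$$
Expanding the square, we obtain

$$\|\mathbf x_{n+1}-\mathbf s\|^2\le\|\mathbf c_n-\mathbf s\|^2-(\alpha_0-k)r_n. \tag{7}$$

For $\mathbf z=\mathbf s$ the inner product in (6) is nonnegative. Thus (5)–(7) yield

$$\|\mathbf x_{n+1}-\mathbf s\|\le\|\mathbf c_n-\mathbf s\|\le\|\mathbf p_n-\mathbf s\|\le\|\mathbf x_n-\mathbf s\|. \tag{8}$$

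These distances therefore have a common finite limit. By (5)–(7) again, $G^*G\mathbf x_n\to0$, $\delta_n\to0$ and $r_n\to0$. Consequently, the sequences $\mathbf p_n,\mathbf u_n,\mathbf c_n,\mathbf x_{n+1}$ are bounded and their mutual differences tend to zero. Moreover, $\mathbf c_n-\mathbf w_{i,n}\to0$ for each $i$, so

$$d(c_n,T_ic_n)\to0,\qquad d(e_n,S_ie_n)\to0. \tag{9}$$

*Step 2: weak cluster points lie in $\Gamma$.* Suppose that $\mathbf x_{n+1}\rightharpoonup\bar{\mathbf x}=(\bar x,\bar y)$ along a subsequence. Along it, $\mathbf c_n$ and $\mathbf u_n$ also converge weakly to $\bar{\mathbf x}$, so $\bar{\mathbf x}\in K$. Since $G^*G\mathbf x_{n+1}\to0$, we have $G^*G\bar{\mathbf x}=0$, and (4) gives $A\bar x=B\bar y$. By (9) and demiclosedness, $\bar x\in T_i\bar x$ and $\bar y\in S_i\bar y$ for every $i$.

For each $\mathbf z\in K$ the right side of (6) tends to zero. As $\lambda_n\ge a$, it follows that $\langle F\mathbf z,\bar{\mathbf x}-\mathbf z\rangle\le0$. Replace $\mathbf z$ by $\bar{\mathbf x}+t(\mathbf z-\bar{\mathbf x})$, divide by $-t$, and let $t\downarrow0$. This gives $\langle F\bar{\mathbf x},\mathbf z-\bar{\mathbf x}\rangle\ge0$. Hence $\bar{\mathbf x}\in\Gamma$.

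*Step 3: convergence.* Let $\mathbf s,\mathbf s'$ be weak cluster points of $\{\mathbf x_n\}$. Both lie in $\Gamma$, so by (8) the difference $\|\mathbf x_n-\mathbf s\|^2-\|\mathbf x_n-\mathbf s'\|^2$ converges. Hence $\langle\mathbf x_n,\mathbf s-\mathbf s'\rangle$ converges. Its limit equals both $\langle\mathbf s,\mathbf s-\mathbf s'\rangle$ and $\langle\mathbf s',\mathbf s-\mathbf s'\rangle$, so $\mathbf s=\mathbf s'$. The bounded sequence $\{\mathbf x_n\}$ thus converges weakly to some $\bar{\mathbf x}\in\Gamma$, and so does $\{\mathbf c_n\}$.

If some $T_i$ and some $S_j$ are hemicompact, then (9) and two successive extractions give a strongly convergent subsequence of $\{\mathbf c_n\}$. Its limit is $\bar{\mathbf x}$, and (8) with $\mathbf s=\bar{\mathbf x}$ gives $\mathbf x_n\to\bar{\mathbf x}$. ∎

Taking singleton values, we recover [6, Corollary 4.1], with the same two corrections.

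**Corollary 4.1.** *Let $T_i:H_1\to H_1$ and $S_i:H_2\to H_2$ be single-valued, demiclosed at zero, and demicontractive with constants at most $k<1$. Let $f,g,\Gamma,\alpha_0,\lambda_n$ be as in Theorem 4.1. Then Algorithm 3.1 converges weakly to a point of $\Gamma$, and strongly if some $T_i$ and some $S_j$ are hemicompact (semicompact).*

## 5. Numerical Examples

These examples are not used in the proof. The first two justify Remark 3.1, and the third shows that the comparison we omitted is false in general. Except in Example 5.1(a), all $T_i$ equal one mapping $T$, and the second coordinate is trivial: $H_2=\mathbb R$, $Q=\{0\}$, $B=0$, $g=0$, $S_i=I$, $y_1=0$. In every case $\Gamma$ consists of the origin alone.

**Example 5.1.** Let $H_1=H_3=C=\mathbb R$ and $A=0$.

(a) Take $H_2=Q=\mathbb R$, $B=0$, $T_i=S_i=I$, $fx=x$, $gy=3y$ and $\lambda_n=2/3<1/\min\{1,3\}$. Then $v_n=-y_n$ and $y_{n+1}=e_n=3y_n$. The iteration diverges if $y_1\ne0$.

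(b) Take $f=0$ and $Tx=\{2x,-2x\}$. This mapping would be $\frac13$-demicontractive if $d(x,Tx)$ in Definition 2.1 were replaced by $D(\{x\},Tx)$. The selection $w_{i,n}=2c_n$ gives $x_{n+1}=(2-\alpha_0)x_n$, which diverges if $x_1\neq0$.

**Example 5.2.** Let $H_1=H_3=C=\mathbb R^2$, $A(s,t)=(3s,t)$ and $f(s,t)=(s,0)$. Take $\lambda_n=0.9$, $\gamma_n=1/3$, $\alpha_0=0.1$ and $k=\varepsilon=0.05$. From $x_1=(3,3)$ we get
$$p_1=(-6,2),\qquad u_1=(-0.6,2),\qquad c_1=(-5.46,2).$$
The quotient printed in [6] is $2\|Au_1\|^2/\|A^*Au_1\|^2=14.48/33.16>0.43$, so it permits this $\gamma_1$.

Put $w=(x_1-0.1c_1)/0.9=(3.94,\,28/9)$ and $Tx=\langle x,c_1\rangle w/\|c_1\|^2$. Since $\|w\|^2<26<\|c_1\|^2$, the mapping $T$ is a linear strict contraction and satisfies all the hypotheses. But $x_2=0.1c_1+0.9w=x_1$, so the iteration remains forever at a point that is not a solution.

**Example 5.3.** Let $H_1=H_3=C=\ell^2$, with orthonormal basis $\{\phi_j\}_{j\ge1}$, and let $A\phi_j=2^{-j}\phi_j$. Take $f=0$, $\alpha_0=\varepsilon=\frac12$ and $k=\frac14$. Then $c_n=u_n=p_n=x_n-\gamma_nA^*Ax_n$.

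Let the unit vectors $\xi_1=\phi_1,\xi_2,\dots$ run along the quarter circles from $\phi_1$ to $\phi_2$, from $\phi_2$ to $\phi_3$, and so on. The $j$th quarter circle is covered in $2^j$ steps of angle $\theta_j=\pi/2^{j+1}$. Define

$$x_1=\phi_1,\qquad x_{n+1}=\langle p_n,\xi_{n+1}\rangle\xi_{n+1},\qquad \gamma_n=\begin{cases}2\cdot4^j-1&\text{if }\xi_n=\phi_j,\\ 1&\text{if $\xi_n$ is not a basis vector.}\end{cases}$$

At a step of the $j$th quarter circle, $p_n=\pm(x_n-A^*Ax_n)$ and $\|A^*Ax_n\|\le4^{-j}\|x_n\|$. Therefore
$$\|x_{n+1}\|\ge(\cos\theta_j-4^{-j})\|x_n\|,\qquad \|x_{n+1}-p_n\|\ge(\sin\theta_j-4^{-j})\|x_n\|.$$
Both factors are positive, and $\prod_j(\cos\theta_j-4^{-j})^{2^j}>0$ because $1-\cos\theta_j=O(4^{-j})$. So $\inf_n\|x_n\|>0$ and $x_{n+1}\ne p_n$. It follows that $\|x_{n+1}\|<\|p_n\|\le\|x_n\|$, and the $p_n$ are distinct and nonzero. They tend weakly to $0$, since they are bounded and their supports move to infinity. Condition (3) holds, because $\mu_n\ge8$ always and $\mu_n=2\cdot4^j$ when $\xi_n=\phi_j$.

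Now set $Tp_n=2x_{n+1}-p_n$, the reflection of $p_n$ in the line $\mathbb R\xi_{n+1}$, and set $T=0$ elsewhere. Then $\operatorname{Fix}(T)=\{0\}$ and $\|Tx\|\le\|x\|$, so $T$ is $k$-demicontractive. It is also demiclosed at zero. Indeed, if $\eta_m-T\eta_m\to0$, then each $p_n$ occurs only finitely often among the $\eta_m$, and the terms outside $\{p_n\}$ tend to $0$ in norm; hence $\eta_m\rightharpoonup0$.

Thus $\{x_n\}$ is generated by Algorithm 3.1 under the hypotheses of the weak convergence part of Theorem 4.1. The steps $\gamma_n$ are unbounded. Whenever $\xi_n=\phi_j$, both $\langle p_n,x_n\rangle$ and $\langle x_{n+1},x_n\rangle$ are negative, so
$$p_n-x_n\not\to0,\qquad x_{n+1}-x_n\not\to0.$$
Hence the boundedness assertion of [6, Remark 3.1] and formulas (47) and (52) of [6] fail in general. Here $x_n\rightharpoonup0$ but $x_n\not\to0$, so the hemicompactness assumption cannot simply be dropped from the strong convergence statement.
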